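# Conservative Counterfactual Bounds Can Be Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

When the structural equations of a causal model are unknown, counterfactuals can be bounded by optimising over all the models that have its graph and reproduce the empirical distribution. Zaffalon, Antonucci and Cabañas observed that these *conservative* bounds may miss the true value on a given sample, and posed the challenge of justifying them for large samples. We show that no general justification exists, already with three categorical variables and two independent confounders.

In our first model, which has some empty cells, the true probability of necessity and sufficiency can be set arbitrarily close to one. Yet, with probability tending to one, the sample is compatible with the graph and its exact bounds are $[0,0]$. Our second model is Boolean and strictly positive, and an error of almost one occurs with asymptotic probability at least one half. There the exact bounds are discontinuous, the feasible values of the causal effect do not form an interval, and no estimator of the bounds is uniformly consistent. Conversely, such errors vanish when each c-component has one exogenous variable, and on our graph their probability cannot tend to one without empty cells.

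## 1 Introduction

A structural causal model (SCM) answers counterfactual queries once its structural equations (SEs) and exogenous distributions are known. Often only the graph and a sample of the endogenous variables are available. One can then adopt a *conservative* specification of the SEs, which allows every mechanism, and report the range of the query over the models that reproduce the empirical distribution. Credal networks [3], polynomial programming [4, 5] and the causal EM algorithm (EMCC) [1, 2] can be used to compute or approximate this range.

Zaffalon, Antonucci and Cabañas [1, Sect. 5] asked whether the range can be trusted. They give a Markovian model, and a table of 700 records that it can produce, for which the true probability of necessity and sufficiency (PNS) is $0.15$ and the conservative upper bound is $0.015$. They suggest that conservative bounds may be usable once the sample is large enough to be compatible with the true SEs, and leave the justification of this assumption as a challenge. The journal version [2] explicitly sets large-sample limits aside.

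In a Markovian model the discrepancy vanishes at rate $N^{-1/2}$ in the sample size $N$. The same holds, on compatible samples, in every quasi-Markovian model (Thm. 3). We show that one more confounder makes the discrepancy permanent and almost as large as it can be.

- For a fixed model with three variables and some empty cells, the conservative bounds equal $[0,0]$ with probability tending to one, although the true PNS is almost one (Thm. 1). The sample passes the compatibility test, and the query looks identifiable.
- With three Boolean variables, the upper bounds on PNS and on the average causal effect jump from almost one to almost zero (Thm. 2). The jump occurs at a strictly positive distribution, all of whose neighbours are compatible with the graph. Sampling from that distribution gives the wrong bounds at least half of the time in the limit.

Both results concern the exact bounds, so better optimisation does not help.

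Three lines of work are closest to ours. The first studies our graph, known as the *unrelated confounders* graph. Evans [6] and Lauand et al. [7] investigate which distributions it can generate, and Bellot [8] gives a criterion for linear-programming bounds that it fails.

The second finds discontinuities elsewhere in causal inference. They arise with unknown graphs [9], in point estimation [10], in linear programmes with estimated coefficients [11], and in policy evaluation from past periods [12]. To our knowledge, none has been shown for bounds derived from a known graph alone, with finite domains and a strictly positive distribution.

The third assumes or asserts that the feasible values fill the interval between the bounds. The credible intervals for EMCC model its outputs as uniform [1] or beta distributed [2] on that interval, and [13, Thm. 2] states the interval property for a class of finite-state graphs. By Thm. 2, no such statement can cover our graph.

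We borrow two ideas. Parity constraints are known to restrict the mechanisms of independent sources in the triangle network [14], and we use them similarly. Our alternative explanations of the data are instrumental-variable models [15, 16], which are known to be special cases of our graph [7].

Sect. 2 fixes the notation. Sects. 3 and 4 present the two constructions, and Sect. 5 the converse results. Sect. 6 concludes. The proofs are in Appendix A.

## 2 Structural Causal Models

All variables are categorical. A *partially specified* SCM (PSCM) consists of an acyclic graph, whose roots are the exogenous variables, and an SE for each endogenous variable. Adding a probability mass function (PMF) for each exogenous variable gives a *fully specified* SCM (FSCM). The exogenous variables are independent.

The *c-components* are the connected components left after deleting the arcs between endogenous variables. A model is *quasi-Markovian* if each c-component has one exogenous variable.

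A *query* $q$ is the probability of a counterfactual event, or a difference of two such probabilities. Given a PSCM and an endogenous distribution $P$, let
$$I(P):=\{q(M): M \text{ is an FSCM with these SEs that generates } P\}.$$
We call $P$ *compatible* if $I(P)\neq\emptyset$. The *bounds* are then $\min I(P)$ and $\max I(P)$. A PSCM is *conservative* if its FSCMs yield all the counterfactual distributions that any SEs on the same graph can yield. Except in Thm. 3, $I(P)$ refers to a conservative PSCM.

Both constructions use the graph $\mathcal G$ defined by
$$X=f_X(U,V),\qquad Y=f_Y(X,U),\qquad Z=f_Z(X,V). \tag{1}$$
A Boolean treatment $X$ affects two outcomes, each confounded with it by a separate exogenous variable.

Write $Y_x:=f_Y(x,U)$ and $Z_x:=f_Z(x,V)$. We call $(Y_0,Y_1)$ the *$Y$-type* of a unit and $(Z_0,Z_1)$ its *$Z$-type*. A joint state $(x,y,z)$ is a *cell*. We use two facts repeatedly:

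- the two types are independent;
- a unit with types $(y_0,y_1)$ and $(z_0,z_1)$ falls in cell $(0,y_0,z_0)$ or in cell $(1,y_1,z_1)$.

Conversely, any two PMFs for the types and any conditional PMF of $X$ given the types define an FSCM on $\mathcal G$. To see this, let $V$ be the $Z$-type, and let $U$ list the $Y$-type together with a map from $Z$-types to values of $X$. These SEs are a conservative specification for $\mathcal G$.

Our queries are
$$\mathrm{PNS}:=P(Y_0=0,Y_1=1),\qquad \mathrm{ACE}:=P(Y_1=1)-P(Y_0=1).$$
Let $\hat P_N$ be the relative frequencies in $N$ i.i.d. records. Since $\mathcal G$ has a single c-component, this is also the factorised empirical distribution used in [1]. If $\hat P_N$ is compatible, every EMCC run that reaches the global maximum of the likelihood returns a value in $I(\hat P_N)$ [1, Thm. 1].

## 3 Convergence to the Wrong Value

The constructions start from an ambiguity. Let $U$ and $V$ be bits, and let $X=U\oplus V$, where $\oplus$ is addition modulo two. If $Y=U$ and $Z=V$, the treatment has no effect. If $Y=U\oplus X$ and $Z=V\oplus X$, it flips both outcomes of every unit. But in the second case $Y=V$ and $Z=U$, so the two models generate the same data once the PMFs of $U$ and $V$ are exchanged.

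We modify this example so that the first explanation survives sampling noise and the second does not.

**Example 1.** Let $Y\in\{0,0',1,1'\}$ and $Z\in\{0,1,1'\}$. Write $[\cdot]$ for the bit obtained by erasing the prime. Fix $t\in(0,1/3)$ and set $\rho:=t/8$. The FSCM $M_1$ is as follows.

- The $Y$-type is $(0,1)$ with probability $1-3t$, and each of $(0',1')$, $(1,0)$, $(1',0')$ with probability $t$. A fraction $t/(1+\rho)$ of the units of type $(0',1')$ are *marked*, so $U$ has five states.
- The $Z$-type $V$ is each of $(1,0)$, $(0,1')$ with probability $(1+\rho)/4$, and each of $(1',0)$, $(0,1)$ with probability $(1-\rho)/4$.
- The treatment is $X=[Y_0]\oplus[Z_0]$, except that marked units of $Z$-type $(1,0)$ or $(0,1')$ receive the opposite value.

Thus $\mathrm{PNS}=1-3t$. The endogenous distribution is in Tab. 1.

| Cells $(x,y,z)$ | Probability of each |
|---|---|
| $(0,0,0)$, $(1,1,0)$ | $(1-3t)/2$ |
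| $(0,0',0)$, $(1,1',0)$ | $t/2-t^2/4$ |
| $(0,1,1)$, $(0,1',1)$, $(1,0,1')$, $(1,0',1')$ | $t(1+\rho)/4$ |
| $(0,1,1')$, $(0,1',1')$, $(1,0,1)$, $(1,0',1)$ | $t(1-\rho)/4$ |
| $(0,0',1)$, $(1,1',1')$ | $t^2/4$ |

*Table 1: The distribution generated by $M_1$. The other ten cells are empty.*

**Theorem 1.** *Let the data be sampled from $M_1$ and let the query be PNS. Then*
$$\Pr\big(\hat P_N\text{ is compatible and } I(\hat P_N)=\{0\}\big)\to1\qquad\text{as } N\to\infty.$$
*The same holds for every FSCM with the SEs of $M_1$ and exogenous PMFs close enough to those of $M_1$.*

For these SEs, then, the failure occurs on an open set of exogenous PMFs. An analyst who knows only $\mathcal G$ finds a perfect fit to the data and obtains the value zero from every successful EMCC run.

The SEs of $M_1$ can be made jointly surjective, as [1] requires, by adding exogenous states of probability zero. For a given sample size, we can even give every mechanism positive probability.

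**Corollary 1.** *Let $\varepsilon>0$. For every large enough $N$ there is an FSCM on $\mathcal G$, depending on $N$, with conservative SEs, strictly positive exogenous PMFs and $\mathrm{PNS}>1-\varepsilon$, under which $I(\hat P_N)=\{0\}$ with probability greater than $1-\varepsilon$.*

Here the true SEs are the ones the analyst uses, and the sample is compatible with them. So even compatibility with the true SEs gives no guarantee that is uniform over the exogenous PMFs.

## 4 Boolean Variables and Positive Distributions

Ex. 1 uses empty cells to rule out mechanisms. We now do without them, and take all three variables to be Boolean. Write $P_{xyz}$ for cell probabilities, and $p_{y_0y_1}$ and $r_{z_0z_1}$ for the PMFs of the two types.

**Example 2.** Fix $t\in(0,1/10]$ and set $\lambda:=t/100$. The FSCM $M_2$ has
$$(p_{00},p_{01},p_{10},p_{11})=\big(0,\ 1-t,\ t(1-\lambda),\ t\lambda\big),\qquad (r_{00},r_{01},r_{10},r_{11})=\Big(\frac\lambda2,\ \frac{1-\lambda}2,\ \frac12,\ 0\Big).$$
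The probability of $X=1$ given the types is as follows.

| | $Z$-type $00$ | $Z$-type $01$ | $Z$-type $10$ |
|---|---|---|---|
| $Y$-type $01$ | $0$ | $0$ | $1-4t\lambda/(1-t)$ |
| $Y$-type $10$ | $1/2$ | $1$ | $0$ |
| $Y$-type $11$ | $1$ | $1/2$ | $0$ |

Here $\mathrm{PNS}=1-t$ and $\mathrm{ACE}\ge1-2t$. The endogenous distribution $P^*$ is strictly positive:
$$
\begin{aligned}
P^*_{000}&=\tfrac{1-t}{2}, & P^*_{011}&=\tfrac t2, & P^*_{110}&=\tfrac{1-t}2-2t\lambda+\tfrac{t\lambda^2}2, & P^*_{101}&=\tfrac{t(1-\lambda)^2}2,\\
P^*_{001}&=2t\lambda, & P^*_{010}&=\tfrac{t\lambda(1-\lambda)}2, & P^*_{100}&=\tfrac{t\lambda(1-\lambda)}4, & P^*_{111}&=\tfrac{t\lambda(1-\lambda)}4.
\end{aligned}\tag{2}
$$

Call an FSCM *weak* if $\mathrm{PNS}\le t/2$ and $|\mathrm{ACE}|\le t/2$. Call it *strong* if both queries are at least $1-3t$, as they are in $M_2$. Near $P^*$, strong models obey an inequality that weak models need not obey. To state it, define
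$$\sigma:=P_{010}+P_{100}+P_{111},\qquad W:=P_{101}+\sigma+\frac{\sigma^2}{4P_{101}},\qquad S:=1-P_{000}-P_{011},$$
$$\Phi(P):=W(S-W)-P_{000}P_{011}. \tag{3}$$

**Theorem 2.** *There is an open neighbourhood $\mathcal O$ of $P^*$ in the probability simplex such that, for every $P\in\mathcal O$:*

1. *some weak FSCM on $\mathcal G$ generates $P$;*
2. *every FSCM on $\mathcal G$ that generates $P$ is weak or strong;*
3. *if $\Phi(P)<0$, no strong FSCM on $\mathcal G$ generates $P$.*

*Moreover $\Phi(P^*)=0$ and, for data sampled from $M_2$,*
$$\Pr\big(\hat P_N\in\mathcal O\text{ and }\Phi(\hat P_N)<0\big)\to\tfrac12 .$$

So $I(P^*)$ is not an interval. The causal effect can be almost zero or almost one, and the values in between are excluded.

The upper bounds on both queries also jump at $P^*$ by almost one. No jump within the compatible distributions can exceed one. For PNS this is obvious. For ACE, it holds because all feasible values lie in Manski's interval [18], which has length one and varies continuously with $P$.

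The asymptotic failure in Thm. 2 concerns a true distribution on the surface $\Phi=0$. It has a consequence for every method of estimating the bounds, however.

**Corollary 2.** *Let the query be PNS. For every $N$, every possibly randomised function $T$ of $N$ records, and every neighbourhood $\mathcal O'\subseteq\mathcal O$ of $P^*$,*
$$\sup_{P\in\mathcal O'}\ \Pr\nolimits_P\big(|T-\max I(P)|\ge\tfrac12-t\big)\ \ge\ \tfrac12 .$$

The constant $T=1/2$ never errs by more than $1/2$. In the worst case, no sample size improves on it by more than $t$, even if the cell probabilities are known to be bounded away from zero.

With more variables, the failure probability can be brought close to one. Take $k$ independent copies of $M_2$, and ask for the probability that $Y_0=0$ and $Y_1=1$ in all of them. The true value is at least $1-kt$. The factorised empirical distribution of [1] is the product of $k$ independent empirical tables. With probability tending to $1-2^{-k}$, they all lie in $\mathcal O$ and at least one has $\Phi<0$. The data are then compatible and the upper bound is at most $t/2$.

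## 5 The Limits of the Failure

We first show that a c-component with two exogenous variables is necessary. The result is a routine combination of the linear description of quasi-Markovian models [3] with Hoffman's lemma [17]. We prove it in a form that allows empty cells.

**Theorem 3.** *Fix a quasi-Markovian PSCM, conservative or not, a query, and a compatible $P$. Then $I(P)$ is an interval. There is also a constant $C$ such that, for every compatible $P'$ with the same support as $P$, the endpoints of $I(P')$ are within $C\|P'-P\|$ of those of $I(P)$.*

The empirical distribution has the true support with probability tending to one, and converges at rate $N^{-1/2}$. On compatible samples the bounds therefore converge at that rate too. This covers the example in [1, Sect. 5].

Three endogenous variables are also necessary for conservative bounds to fail in this way. With two, the exogenous variables in each c-component can be merged without changing the possible counterfactual distributions.

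Finally, the empty cells of Ex. 1 are needed for a failure probability that tends to one on $\mathcal G$.

**Theorem 4.** *Let $M$ be an FSCM on $\mathcal G$, with Boolean $X$, any finite domains for $Y$ and $Z$, and a strictly positive endogenous distribution. For every query $q$ and every $\varepsilon>0$,*
$$\liminf_{N\to\infty}\ \Pr\big(I(\hat P_N)\text{ contains a value within }\varepsilon\text{ of }q(M)\big)>0.$$

The proof produces an open set of distributions, arbitrarily close to that of $M$, for which such a value is feasible. Applied to $M_2$, it shows that $I(P)$ fails to be an interval on an open set of distributions.

## 6 Conclusions

Large samples justify conservative bounds, on compatible data, in quasi-Markovian models. They need not do so once a c-component has two exogenous variables. The models that fit the data can then split into separate families with very different causal effects, and arbitrarily small sampling noise can eliminate the family that contains the truth.

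Valid bounds can still be obtained by optimising over a confidence region for the endogenous distribution, as in [5]. Our examples show that such a relaxation can be needed at every sample size, even when the empirical distribution is compatible. By Cor. 2, the resulting bounds cannot converge uniformly to the exact ones.

We leave open which graphs admit such jumps. We also leave open whether, on a larger graph, a fixed strictly positive model can produce compatible samples and wrong bounds with probability tending to one.

## A Proofs

**Proof of Theorem 1.** Let $P$ be the distribution in Tab. 1 and $\Sigma$ its support. Call a cell *even* or *odd* according to the value of $x\oplus[y]\oplus[z]$. Then $\Sigma$ consists of the twelve even cells and the two odd cells $(0,0',1)$ and $(1,1',1')$. Define the observable bits $\tilde Y:=[Y]\oplus X$ and $\tilde Z:=[Z]\oplus X$.

*Step 1. If an FSCM on $\mathcal G$ has endogenous support $\Sigma$ and $\mathrm{PNS}>0$, then $\tilde Y$ and $\tilde Z$ are independent.*

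Say that a type *occurs* if it has positive probability. If a $Y$-type and a $Z$-type both occur, then by independence at least one of their two possible cells lies in $\Sigma$. We apply this four times.

(a) The $Y$-type $(0,1)$ occurs. With a $Z$-type such that $[z_0]=[z_1]=1$, its cells would be $(0,0,z_0)$ and $(1,1,z_1)$, both outside $\Sigma$. So no such $Z$-type occurs. Since $(0,1,1')$ and $(1,0,1)$ lie in $\Sigma$, the events $Z_0=1'$ and $Z_1=1$ have positive probability. Hence the $Z$-types $(1',0)$ and $(0,1)$ occur.

(b) A $Y$-type with $[y_0]=[y_1]=0$, paired with the $Z$-type $(1',0)$, has cells $(0,y_0,1')$ and $(1,y_1,0)$. Both are outside $\Sigma$, so no such $Y$-type occurs.

(c) A $Y$-type with $[y_0]=[y_1]=1$, paired with the $Z$-type $(0,1)$, has cells $(0,y_0,0)$ and $(1,y_1,1)$. Both are outside $\Sigma$, so no such $Y$-type occurs.

(d) The event $[Y_0]=1$ has positive probability, so some $Y$-type with $[y_0]=1$ and $[y_1]=0$ occurs. With the $Z$-type $(0,0)$, its cells would be $(0,y_0,0)$ and $(1,y_1,0)$, both outside $\Sigma$. So the $Z$-type $(0,0)$ does not occur.

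Consequently $[Y_0]\ne[Y_1]$ and $[Z_0]\neq[Z_1]$ almost surely. This gives $\tilde Y=[Y_0]$ and $\tilde Z=[Z_0]$, which are independent.

*Step 2. Every $P'$ with support $\Sigma$ that is close enough to $P$ is compatible.*

Let $a(x,y)$, $b(x,y)$ and $c(x,y)$ denote $P'(x,y\mid z)$ for $z=0$, $1$ and $1'$ respectively. Set $Z:=V$, with $V$ distributed as $P'(Z)$. Let the states of $U$ specify a $Y$-type and a treatment for each value of $V$, as follows.

| Row | $Y$-type | $X$ for $V=0,1,1'$ | Probability |
|---|---|---|---|
| 1 | $(*,y)$, for $y\in\{0,0'\}$ | $0,1,1$ | $b(1,y)$ |
| 2 | $(0',y)$, for $y\in\{0,0'\}$ | $0,0,1$ | $c(1,y)-b(1,y)$ |
| 3 | $(0',1')$ | $0,0,1$ | $a(0,0)+a(0,0')-c(1,0)-c(1,0')$ |
| 4 | $(y,*)$, for $y\in\{1,1'\}$ | $1,0,0$ | $c(0,y)$ |
| 5 | $(y,1')$, for $y\in\{1,1'\}$ | $1,0,1$ | $b(0,y)-c(0,y)$ |
| 6 | $(0',1')$ | $1,0,1$ | $a(1,1)+a(1,1')-b(0,1)-b(0,1')$ |

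In row 1, the starred entry is $0$ on a part of total probability $a(0,0)$, and $0'$ on the rest. In row 4, it is $1$ on a part of total probability $a(1,1)$, and $1'$ on the rest.

We check that this is well defined at $P'=P$, with strict inequalities. There $P(Z=1)=P(Z=1')=t(1+2\rho)$ and $P(X=0\mid Z=0)=1/2$. Each entry in rows 1 and 4 equals $\frac{1-\rho}{4(1+2\rho)}$. Each entry in the other rows equals $\frac{\rho}{2(1+2\rho)}$. Also $a(0,0')=a(1,1')\ge t/2-t^2/4\geq t/4$, so
$$a(0,0)=a(1,1)\le\frac12-\frac t4<\frac{1-3\rho}2\le\frac{1-\rho}{2(1+2\rho)}.$$
The right-hand side is the total probability of row 1, and of row 4, so the starred entries can be assigned. By continuity, the construction is well defined for $P'$ near $P$.

It remains to check that it generates $P'$. Rows 1–3 sum to $a(0,0)+a(0,0')$ and rows 4–6 sum to $a(1,1)+a(1,1')$, so the total is one.

- For $V=0$, these sums and the choice of the starred entries give $a$.
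- For $V=1$, row 1 gives $b(1,y)$ for $y\in\{0,0'\}$, and rows 4–5 give $b(0,y)$ for $y\in\{1,1'\}$. The remaining probability goes to $(0,0')$, as required.
- For $V=1'$, rows 1–2 give $c(1,y)$ for $y\in\{0,0'\}$, and row 4 gives $c(0,y)$ for $y\in\{1,1'\}$. The remaining probability goes to $(1,1')$, as required.

*Step 3. Sampling.* With probability tending to one, $\hat P_N$ has support $\Sigma$ and is compatible by Step 2. Under $P$, the bits $\tilde Y$ and $\tilde Z$ are non-constant and, by Step 1, independent. Their empirical covariance, multiplied by $\sqrt N$, therefore converges in law to a normal variable with variance $\mathrm{Var}(\tilde Y)\mathrm{Var}(\tilde Z)>0$. So the covariance is non-zero with probability tending to one. In that case Step 1 forces $\mathrm{PNS}=0$ in every FSCM that generates $\hat P_N$.

A small change to the exogenous PMFs of $M_1$ preserves the support $\Sigma$, the positivity of PNS and the strict inequalities of Step 2. The same argument then applies. ∎

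**Proof of Corollary 1.** Take $t<\min(\varepsilon,1)/3$ and represent $M_1$ in the conservative PSCM. By Thm. 1, for large $N$ the event $I(\hat P_N)=\{0\}$ has probability greater than $1-\varepsilon$. For fixed $N$ this event is a fixed set of samples. Its probability and the PNS are thus continuous in the exogenous PMFs, and a small enough perturbation to strictly positive PMFs preserves both inequalities. ∎

**Proof of Theorem 2.** Let $\gamma$ be the smallest probability of the even cells $000,011,110,101$. Let $\delta:=\sigma+P_{001}$ be the total probability of the odd cells. Define $\mathcal O$ as the set of strictly positive distributions that satisfy
$$\delta<\gamma^2/4,\qquad\gamma<t,\qquad W<S/2,\qquad W<\tfrac54\,t\,P_{000}, \tag{4}$$
and the strict instrumental inequalities
$$P(x,y\mid Z=0)+P(x,1-y\mid Z=1)<1\qquad\text{for all }x,y. \tag{5}$$
This set is open.

*Step 1. $P^*\in\mathcal O$ and $\Phi(P^*)=0$.*

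By Eq. (2), $\sigma=t\lambda(1-\lambda)$, $S=1/2$ and
$$W=\tfrac t2\big[(1-\lambda)^2+2\lambda(1-\lambda)+\lambda^2\big]=\tfrac t2.$$
Hence $\Phi(P^*)=0$. We also have $0.49\,t\le\gamma\le t/2$ and $\delta\le3t\lambda=0.03\,t^2$. Since $t\le 1/10$, Eq. (4) follows.

Eq. (5) is equivalent to
$$P_{x,y,0}\,P_{x,1-y,1}<\big(P(Z=0)-P_{x,y,0}\big)\big(P(Z=1)-P_{x,1-y,1}\big).$$
For $(x,y)\ne(0,0)$, the right-hand side is at least $P^*_{000}P^*_{011}$. This exceeds the left-hand side, because $000$ and $011$ are the unique largest cells with $Z=0$ and $Z=1$ respectively. For $(x,y)=(0,0)$, the right-hand side is at least
$$P^*_{110}(P^*_{101}+P^*_{001})\ge\tfrac t4(1-t-4t\lambda)(1+2\lambda)>\tfrac t4(1-t)=P^*_{000}P^*_{011}.$$
The strict inequality uses $1-t>2t(1+2\lambda)$.

*Step 2. Two cases.*

Consider any FSCM that generates some $P\in\mathcal O$. If $y_0\neq z_0$ and $y_1=z_1$, both possible cells of the unit are odd. Therefore
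$$p_{00}r_{10}+p_{11}r_{01}+p_{01}r_{11}+p_{10}r_{00}\le\delta. \tag{6}$$
The four even cells show that each of the events $Z_0=0$, $Z_0=1$, $Z_1=0$, $Z_1=1$ has probability at least $\gamma$.

Suppose first that $\min(r_{00},r_{11})\ge\gamma/2$. Then Eqs. (4) and (6) give $p_{01}+p_{10}\le2\delta/\gamma<\gamma/2<t/2$, and the FSCM is weak.

Otherwise one of $r_{00},r_{11}$ is below $\gamma/2$. Its sum with either $r_{01}$ or $r_{10}$ is at least $\gamma$, so both of these exceed $\gamma/2$. Eq. (6) now bounds $p_{00}+p_{11}$. Using also $p_{10}+p_{11}\ge P_{011}\ge\gamma$, we obtain
$$r_{01}>\gamma/2,\qquad p_{00}+p_{11}<\gamma/2,\qquad p_{10}>\gamma/2. \tag{7}$$

*Step 3. If Eq. (7) holds, the FSCM is strong and $\Phi(P)\ge0$.*

Let $\alpha:=P(Y_0=1)$, $\beta:=P(Z_0=1)$ and $w:=\alpha(1-\beta)$. Split $w$ into the four terms $m_{ij}:=p_{1i}r_{0j}$. They satisfy $m_{10}m_{01}=m_{00}m_{11}$.

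A unit counted in $m_{ij}$ falls in cell $010$ or in cell $1ij$. With $\nu:=m_{00}+m_{11}$, this gives
$$\nu\le\sigma,\qquad m_{01}\le\mu:=P_{101}+\sigma-\nu.$$
By Eqs. (4) and (7), $m_{01}>\gamma^2/4>\delta\ge\nu$. The function $m\mapsto m+\nu^2/(4m)$ is increasing for $m>\nu/2$. Since $m_{00}m_{11}\le\nu^2/4$ and $\mu\ge P_{101}$,
$$w=m_{01}+\nu+\frac{m_{00}m_{11}}{m_{01}}\ \le\ \mu+\nu+\frac{\nu^2}{4\mu}\ \le\ W. \tag{8}$$

Independence of the types gives $P_{000}\le(1-\alpha)(1-\beta)$ and $P_{011}\le\alpha\beta$. It follows that $(1-\alpha)\beta\le S-w$, and so
$$P_{000}P_{011}\le w\,(1-\alpha)\beta\le w(S-w)\le W(S-W).$$
The last step uses $w\le W<S/2$. Thus $\Phi(P)\ge0$.

Moreover $p_{10}\le\alpha=w/(1-\beta)\le W/P_{000}<5t/4$. Hence
$$\mathrm{PNS}\ge\mathrm{ACE}=1-p_{00}-p_{11}-2p_{10}>1-3t.$$
This proves items 2 and 3.

*Step 4. Every $P\in\mathcal O$ is generated by a weak FSCM.*

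We use the sufficiency of the instrumental inequalities for Boolean variables [15, 16], and include the argument. We seek a coupling $(O_0,O_1)$ of $P(X,Y\mid Z=0)$ and $P(X,Y\mid Z=1)$ that gives probability zero to the pairs $\big((x,y),(x,1-y)\big)$.

By the weighted form of Hall's theorem, such a coupling exists if no set of values of $O_0$ is more probable than its set of allowed partners. A set with at least two values has all four partners. For a single value, the condition follows from Eq. (5).

Set $U:=(O_0,O_1)$ and $Z:=V$, with $V$ distributed as $P(Z)$. Let $X$ be the first coordinate of $O_V$. Put $Y_x:=y$ whenever $O_0$ or $O_1$ equals $(x,y)$, and $Y_x:=0$ if neither has first coordinate $x$. The coupling makes this unambiguous, and the resulting FSCM generates $P$. It has $r_{01}=0$, so Eq. (7) fails and it is weak. This proves item 1.

*Step 5. Sampling.*

Obtain $P_s$ from $P^*$ by moving probability $s$ from cell $110$ to cell $000$. By Eq. (3), $\Phi(P_s)=-st$. So $\Phi$ has non-zero gradient along the simplex at $P^*$.

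As $P^*$ is strictly positive, $\sqrt N(\hat P_N-P^*)$ converges in law to a centred normal vector that is non-degenerate on the zero-sum subspace. By the delta method, $\sqrt N\,\Phi(\hat P_N)$ converges in law to a centred normal variable with positive variance. Since $\Pr(\hat P_N\in\mathcal O)\to1$, the stated limit is $1/2$. ∎

**Proof of Corollary 2.** For small $s>0$, the distribution $P_s$ above lies in $\mathcal O'$. By Thm. 2, $\max I(P_s)\le t/2$, whereas $\max I(P^*)\ge1-t$.

An error smaller than $1/2-t$ therefore requires $T>1/2$ under $P^*$ and $T<1/2$ under $P_s$. The laws of the two samples are within $Ns$ in total variation. So the two success probabilities sum to at most $1+Ns$. Let $s\to0$. ∎

**Proof of Theorem 3.** Order the endogenous variables topologically as $X_1,\dots,X_n$. Let $c(i)$ be the c-component of $X_i$, and let $\theta_c$ be the PMF of the exogenous variable of component $c$.

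Given $x_{\le i}$, let $E_c(x_{\le i})$ be the set of states of that exogenous variable for which the SE of $X_j$ returns $x_j$, for all $j\le i$ with $c(j)=c$. The endogenous inputs of these SEs are read from $x_{\le i}$. The distribution generated by $\theta=(\theta_c)_c$ satisfies
$$P_\theta(x_{\le i})=\prod_c\theta_c\big(E_c(x_{\le i})\big).$$
Only the factor of $c(i)$ changes between $i-1$ and $i$. It follows that $P_\theta=P$ if and only if
$$\theta_{c(i)}\big(E_{c(i)}(x_{\le i})\big)=\prod_{j\le i:\ c(j)=c(i)}P(x_j\mid x_{<j})\qquad\text{whenever }P(x_{<i})>0. \tag{9}$$
Necessity is obtained by telescoping. For sufficiency, multiplying the constraints over the components gives $P_\theta=P$ on the support of $P$, and hence everywhere.

Together with normalisation, Eq. (9) describes a polytope $\{\theta\ge0:A\theta=b(P)\}$. The query is a polynomial in $\theta$, so its image $I(P)$ is an interval.

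The matrix $A$ depends on $P$ only through its support. On distributions with that support, $b$ is bounded, and it is smooth near $P$. Thus $\|b(P')-b(P)\|\le C'\|P'-P\|$ for some constant $C'$.

Hoffman's lemma [17] states that for each matrix $A$ there is a constant $H$ such that any two non-empty sets $\{\theta\ge0:A\theta=b\}$ and $\{\theta\ge0:A\theta=b'\}$ are within Hausdorff distance $H\|b-b'\|$. The query is Lipschitz on the product of the simplices, which completes the proof. ∎

**Proof of Theorem 4.** Let $P$ be the distribution of $M$. A *$U$-variant* of $M$ keeps $V$ and $f_Z$, and replaces $U$ by a single new state. This state may have any $Y$-type and any rule for choosing $X$ from $V$. Define *$V$-variants* symmetrically. Let $L$ be the span of the vectors $P'-P$, where $P'$ ranges over the distributions of all variants.

We claim that $L$ is the whole zero-sum subspace. Fix $x$ and $z$. By positivity, some state $v$ of positive probability has $Z_x=z$. Take a $U$-variant with $X=x$ on $v$ and $X=1-x$ elsewhere. Changing its $Y_x$ from $y$ to $y'$ moves probability $P(v)$ from cell $(x,y,z)$ to cell $(x,y',z)$, and changes nothing else. So this move lies in $L$.

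The $V$-variants likewise give every move between $(x,y,z)$ and $(x,y,z')$. Two variants with $X\equiv0$ and $X\equiv1$ give a move between the two values of $X$. This proves the claim.

Choose variants with distributions $P_1,\dots,P_d$ such that the vectors $P_i-P$ form a basis of $L$. For small $\theta\in[0,1]^d$, let $M_\theta$ give probability $\theta_i$ to the new state of variant $i$. Rescale the old states of $U$ and $V$ accordingly, and set $X=0$ when both states are new. The distribution of $M_\theta$ is a polynomial
$$F(\theta)=P+\sum_{i=1}^d\theta_i(P_i-P)+O(\|\theta\|^2),$$
and $q(M_\theta)\to q(M)$ as $\theta\to0$.

Regard $F$ as a map on $\mathbb R^d$. By the inverse function theorem, it is a diffeomorphism from a neighbourhood of zero onto a neighbourhood of $P$ in the simplex. The small vectors $\theta$ with positive coordinates are thus mapped onto an open set of distributions. Each of these is generated by an FSCM whose query value is within $\varepsilon$ of $q(M)$.

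By the delta method, $\sqrt N\,F^{-1}(\hat P_N)$ converges in law to a non-degenerate centred normal vector. The positive orthant has positive probability under this law, and the theorem follows. ∎
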